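\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Dimension thresholds for the Laplace approximation in logistic regression, with and without misspecification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how fast the dimension $d$ can grow with the sample size $n$ before the Laplace approximation to the log-marginal likelihood stops being accurate to order $d$. We consider logistic regression with a Laplace-type product prior, in the worst case over bounded, well-conditioned fixed designs. If the model is correct and the success probabilities lie in a fixed interval $[1-q,q]\subset(0,1)$, the critical dimension has order $n/\log\log n$. In terms of the largest leverage $h$, the transition occurs at $1/h\sim\log\log n/\log(1/q)$. Under misspecification the critical dimension has order $n/\log n$, and beyond it the error can be as large as the whole penalty of the Bayesian information criterion. The main tool is a bound, with sharp exponent, on the number of observations that a linear predictor can approximately separate.
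\end{abstract}

\section{Introduction}
Let $y\in\RR^n$ be a vector of responses and $X$ a fixed $n\times d$ matrix with rows $x_i^\top$. A canonical generalized linear model with prior density $\pi$ has log-likelihood and marginal likelihood
\[
\ell(\beta)=\sum_{i=1}^n\{y_ix_i^\top\beta-a(x_i^\top\beta)\},\qquad
\mathcal Z=\int_{\RR^d}e^{\ell(\beta)}\pi(\beta)\,d\beta .
\]
The distribution $\PP$ of $y$ need not belong to the model. Let $\beta^*$ maximize $\EE\ell(\beta)$, and put $w_i=a''(x_i^\top\beta^*)$ and $H=\sum_iw_ix_ix_i^\top$. We study the error of the Laplace approximation at $\beta^*$,
\[
\Delta=\log\mathcal Z-\big\{\ell(\beta^*)+\log\pi(\beta^*)-\tfrac12\log|H|\big\}.
\]
For a well-conditioned design, $\frac12\log|H|$ equals the penalty $\frac d2\log n$ of \citet{schwarz} up to $O(d)$.

\citet{bp} gave two-sided bounds on $\Delta$ of order $d$ that allow misspecification. They require the expected log-likelihood to be nearly quadratic on a neighborhood of $\beta^*$ and the posterior to concentrate there. Their treatment of generalized linear models covers dimensions slightly below $\sqrt n$. We determine how far the conclusion $\Delta=O(d)$ extends.

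Most work in growing dimension, from \citet{shun} onward, aims at a vanishing error. Results for regression include \citet{barber}, \citet{tang} and \citet{lee}. The widest range known to us for general integrals is that of \citet{katsevich}, who expand the logarithm of the integral with remainder $O(d^{k+1}/n^k)$ for each fixed $k$, provided this quantity is small. They assume an interior mode and dimension-free bounds on derivatives. Boundedness of the design does not supply such derivative bounds. Moreover, once $d\gg n/\log n$, the data can be partially separated in the sense of \citet{albert}, and the likelihood then has no maximizer. \citet{candes} locate the onset of separation for Gaussian designs. \citet{chardon} allow separation and arbitrary designs, and show that the maximized log-likelihood ratio of a correct logistic model has worst-case order $d\log(en/d)$ for $d\ge3$. That result controls the height of the likelihood. The marginal likelihood also depends on the volume of the region where the likelihood is high, and under separation this region is unbounded.

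In this article we find two different thresholds, for bounded, well-conditioned designs and the class of priors used by \citet{bp}. For a correct logistic model with probabilities bounded away from $0$ and $1$, the error is $O(d)$ up to dimension of order $n/\log\log n$, and in the worst case no further. In part of this range the maximum likelihood estimator can fail to exist and the posterior can fail to concentrate at rate $\sqrt{d/n}$. Under misspecification the error is $O(d)$ only up to order $n/\log n$. Past that point we construct independent binary responses for which the approximation gives a log Bayes factor the wrong sign.

\section{Main results}\label{sec:main}
Write $\xi=y-\EE y$ for the noise and $b_i=\EE y_i-a'(x_i^\top\beta^*)$ for the misfit of the mean. The definition of $\beta^*$ gives $X^\top b=0$, and $b=0$ in a correct model. The leverages are $h_i=x_i^\top(X^\top X)^{-1}x_i$, and $h=\max_ih_i$. We write $\|\cdot\|$ for the Euclidean and operator norms, $[n]=\{1,\dots,n\}$, and $\rho(t)=t^2/(1+|t|)$.

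Fix $K\ge4$. The positive constants $c,C,n_0,h_0$ depend only on $K$ and, where they appear, on the parameters $q$ and $\epsilon$ below.

\begin{assumption}[Design]\label{a:design}
$\max_{i,j}|x_{ij}|\le K$, $X^\top X\preceq KnI$, and $K^{-1}nI\preceq H\preceq KnI$.
\end{assumption}
\begin{assumption}[Family]\label{a:family}
For all $t,z\in\RR$, the remainder $a(t+z)-a(t)-za'(t)$ is at least $a''(t)\rho(z)/K$. If $|z|\le1$, it is at most $Ka''(t)z^2$.
\end{assumption}
\begin{assumption}[Noise]\label{a:noise}
$\EE e^{\langle\xi,z\rangle}\le e^{K\|z\|^2}$ whenever $\|z\|_\infty\le1/K$.
\end{assumption}
\begin{assumption}[Prior]\label{a:prior}
$\pi(\beta)=\prod_j\pi_1(\beta_j)$, where $\pi_1$ is a probability density with $\pi_1(0)\ge1/K$ and $|\log\pi_1(t)-\log\pi_1(t')|\le K+K|t-t'|$ for all $t,t'$.
\end{assumption}
\begin{assumption}[Nondegenerate binary responses]\label{a:binary}
The model is logistic, that is, $y\in\{0,1\}^n$ and $a(t)=\log(1+e^t)$, and $\max_i|x_i^\top\beta^*|\le K$. For some $q\in[1/2,1)$,
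\begin{equation}\label{eq:spread}
\PP(y_i=z_i\text{ for all }i\in S)\le q^{|S|}\qquad(S\subseteq[n],\ z\in\{0,1\}^S).
\end{equation}
\end{assumption}

Assumptions \ref{a:design}--\ref{a:prior} are modeled on those in Appendix B of \citet{bp}. Assumption \ref{a:family} follows from $|a'''|\le a''$ \citep{bach}, so it covers the Gaussian, logistic and Poisson families. Assumption \ref{a:noise} permits dependence, and it holds for all independent binary responses. Assumption \ref{a:prior} includes the Laplace and Student densities.

Assumption \ref{a:binary} is needed only for part (b) of the next theorem. Independent responses with success probabilities in $[1-q,q]$ satisfy \eqref{eq:spread}. In the logistic model, Assumption \ref{a:design} gives $d/n\le h\le K^3d/n$.

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{a:design}--\ref{a:prior} hold and let $n\ge n_0$. Each of the following bounds holds with probability at least $1-e^{-d}-n^{-1}$.
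\begin{enumerate}
\item[(a)] If $d\le cn/\log n$, then $|\Delta|\le Cd$.
\item[(b)] If Assumption \ref{a:binary} holds and $\epsilon\in(0,1)$, then, for any $d\le n$,
\begin{equation}\label{eq:main}
-Cd\le\Delta\le C\big\{d+\|b\|^2+d\,q^{(1-\epsilon)/h}\log n\big\}.
\end{equation}
\end{enumerate}
\end{theorem}

The next theorem shows that the factor $1-\epsilon$ in \eqref{eq:main} cannot be replaced by $1+\epsilon$. The one after it shows that $\|b\|^2$ cannot be removed and that the range in part (a) has the right order. In both, $\pi$ is any prior satisfying Assumption \ref{a:prior}.

\begin{theorem}\label{thm:correct}
Let $q\in[1/2,1)$, let $K$ be large enough in terms of $q$, and let $n=md$ for an integer $m\ge1$. There is a correctly specified logistic model satisfying Assumptions \ref{a:design}--\ref{a:binary}, with $X^\top X=nI$ and $h=1/m$, such that with probability at least $1-\exp(-dq^m/8)$,
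\[
\Delta\ge\tfrac14\,d\,q^{1/h}\log n-Cd .
\]
\end{theorem}

\begin{theorem}\label{thm:wrong}
Let $n=md\ge n_0$ with $m$ even and $d\ge2n/\log n$, and let $\tau\in(0,1]$. There are a design and independent binary responses with $|\EE y_i-\frac12|\le\tau/2$ for which the logistic model satisfies Assumptions \ref{a:design}--\ref{a:prior} and has $\beta^*=0$, and for which the following hold with probability at least $1-n^{-1}$.
\begin{enumerate}
\item[(a)] $\Delta\ge n\tau^2/5-Cd\ge\frac45\|b\|^2-Cd$.
\item[(b)] If $\tau=1$, then $\Delta\ge\frac d2\log(n/\log n)+n/8-Cd$.
\end{enumerate}
For $\tau<1$, Assumption \ref{a:binary} also holds, with $q=(1+\tau)/2$.
\end{theorem}

Theorem \ref{thm:upper}(b) with $b=0$ and Theorem \ref{thm:correct} give the threshold for correct models.

\begin{corollary}\label{cor}
Fix $q\in[1/2,1)$, $\epsilon\in(0,1)$ and a large enough $K$, and let $n,d\to\infty$. Consider correctly specified logistic models with success probabilities in $[1-q,q]$ that satisfy Assumptions \ref{a:design} and \ref{a:prior}.
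\begin{enumerate}
\item[(a)] If $1/h\ge(1+\epsilon)\log\log n/\log(1/q)$, then $\Delta=O_\PP(d)$. In particular, this holds for every such design when $d\le cn/\log\log n$.
\item[(b)] If $n/d$ is an integer at most $(1-\epsilon)\log\log n/\log(1/q)$, there are such models with $h=d/n$ and $\Delta/d\to\infty$ in probability.
\item[(c)] If $d=o(n)$, then $\Delta=o_\PP(d\log n)$. This can fail when $n/d$ is any fixed integer.
\end{enumerate}
\end{corollary}

Theorems \ref{thm:correct} and \ref{thm:wrong} are proved in \S\ref{sec:examples}, and Theorem \ref{thm:upper} in the Appendix. The last term of \eqref{eq:main} has a simple interpretation. A direction in parameter space may be informed by as few as $1/h$ observations. With probability up to $q^{1/h}$ these all favor the same sign, and the direction then escapes its penalty of $\frac12\log n$. The difficulty is to show that a few such directions do not release many others. In the example behind Theorem \ref{thm:wrong}(b), where \eqref{eq:spread} fails, they release almost all of them.

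That example has a consequence for model choice. If also $m\ge5\log\log n$, the log Bayes factor of the full model against $\beta=0$ satisfies
\[
\log\mathcal Z-\ell(0)\ge n/8-\tfrac d2\log\log n-Cd\ge n/50
\]
for large $n$, while its Laplace approximation is $-\frac d2\log n+O(d)$.

The thresholds are the same if $\ell(\beta^*)$ is replaced by $\sup_\beta\ell(\beta)$, as in the usual information criterion. The proofs bound the difference by $Cd$ in Theorem \ref{thm:upper}(a) and by $C(d+\|b\|^2)$ in Theorem \ref{thm:upper}(b). In Theorem \ref{thm:wrong}(b) the difference is at most $n\log2$, which leaves an error of at least $\frac15d\log n$ for large $n$. We do not determine the constant in the misspecified threshold, and we prove the $n/\log\log n$ threshold only for the logistic family.

\section{Construction of the examples}\label{sec:examples}
For $v=X(\beta-\beta^*)$, write $L(v)=\ell(\beta)-\ell(\beta^*)=\sum_iL_i(v_i)$, where
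\[
L_i(t)=(\xi_i+b_i)t-\psi_i(t),\qquad
\psi_i(t)=a(x_i^\top\beta^*+t)-a(x_i^\top\beta^*)-ta'(x_i^\top\beta^*).
\]
In this section the model is logistic, so $a''\le1/4$ and $\psi_i(t)\le t^2/8$. For every $\beta^0\in\RR^d$,
\begin{equation}\label{eq:point}
\Delta\ge\ell(\beta^0)-\ell(\beta^*)-K\|\beta^0-\beta^*\|_1-Cd .
\end{equation}
Indeed, for $u$ in the cube $[-n^{-1/2},n^{-1/2}]^d$,
\[
\ell(\beta^0+u)\ge\ell(\beta^0)+\nabla\ell(\beta^0)^\top u-Kd/8,\qquad
\log\frac{\pi(\beta^0+u)}{\pi(\beta^*)}\ge-2Kd-K\|\beta^0-\beta^*\|_1 .
\]
Integrate over the cube and use $|H|\ge(n/K)^d$. Jensen's inequality removes the linear term, as in Lemma 1 of \citet{bp}.

Both examples have $d$ blocks of $m$ observations, indexed by $l=0,\dots,d-1$. Let $\Phi$ be the Hartley matrix, with entries $\Phi_{lk}=\cos(2\pi lk/d)+\sin(2\pi lk/d)$ for $0\le l,k<d$. Its entries are bounded by $\sqrt2$, its first column consists of ones, and $\Phi^\top\Phi=dI$. Put $\theta=\Phi(\beta-\beta^*)$. This map has Jacobian $d^{d/2}$, and $\|\beta-\beta^*\|_1\le\|\theta\|$. Hence, under Assumptions \ref{a:design} and \ref{a:prior},
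\begin{equation}\label{eq:box}
\Delta\ge\log\int_{\|\theta\|\le6d}e^{L}\,m^{d/2}\,d\theta-Cd .
\end{equation}
Suppose $v_i=\theta_l$ throughout block $l$. By Jensen's inequality,
\begin{equation}\label{eq:block}
\sqrt m\int_{-m^{-1/2}}^{m^{-1/2}}\exp\Big\{\sum_{i\in\text{block }l}L_i(\theta_l)\Big\}\,d\theta_l\ge2e^{-1/8}\ge1 .
\end{equation}
Call such a block \emph{pure} if all its responses equal $1$. A pure block contributes a nonnegative amount to $L$ whenever $\theta_l\ge0$.

\subsection{A correct model: proof of Theorem \ref{thm:correct}}
Give each observation of block $l$ the $l$th row of $\Phi$ as its covariate, and draw the responses from the model with $\beta^*=(\log\{q/(1-q)\},0,\dots,0)^\top$. They are independent Bernoulli$(q)$ variables. Also $X^\top X=nI$, $H=q(1-q)nI$ and $h=1/m$, so the assumptions hold.

The number $j$ of pure blocks is Binomial$(d,q^m)$. By Chernoff's bound, $j\ge dq^m/2$ with the stated probability. In \eqref{eq:box}, restrict $\theta_l$ to $[0,\sqrt d]$ for pure blocks and to $[-m^{-1/2},m^{-1/2}]$ for the others. On this box $\|\theta\|\le d$. Each pure block contributes a factor of at least $\sqrt{md}=\sqrt n$. Each other block contributes at least $1$, by \eqref{eq:block}. Thus $\Delta\ge\frac j2\log n-Cd$. \qed

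\begin{remark}
In this example let $\log\log n\ll m\ll\log n$, and let $\log\pi_1$ be $K$-Lipschitz. Corollary \ref{cor} gives $\Delta=O_\PP(d)$. Yet $j=n^{1-o(1)}$ with probability tending to one, so the maximum likelihood estimator does not exist. The posterior mass of $\{\|\beta-\beta^*\|^2\le Rd/n\}\subseteq\{\|\theta\|^2\le Rd\}$ also tends to zero, for each fixed $R$. To see this, condition on the coordinates $\theta_l$ of the impure blocks. Up to a common factor, the cube $[0,\sqrt j]^j$ has conditional mass at least $e^{-Kj}j^{j/2}$, and the ball of radius $\sqrt{Rd}\le j$ has mass at most $e^{Kj}q^{-mj}(2\pi eRd/j)^{j/2}$. The ratio of the second to the first is $\{n^{-1+o(1)}\}^{j/2}$. So the approximation holds here although the concentration hypothesis of \citet{bp} fails.
\end{remark}

\subsection{A misspecified model: proof of Theorem \ref{thm:wrong}}
Call $d_1=\lceil d/\log n\rceil$ of the blocks \emph{control} blocks and the other $d_2=d-d_1$ \emph{split} blocks. For large $n$ we have $d_2\ge0.9d$. Put
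\[
\theta=\Phi\beta,\qquad \omega=\frac1{3d_2}\sum_{l\text{ control}}\theta_l .
\]
In a control block $l$, the linear predictor is $\theta_l$ and $\EE y_i=\frac12-\frac\tau6$. In a split block $l$, give half of the observations the sign $e_i=1$ and half the sign $e_i=-1$. There the linear predictor is $\theta_l+e_i\omega$ and $\EE y_i=\frac12+\frac{\tau e_i}2$. The responses are independent.

The entries of $X$ are bounded by $2$. Since $\|X\beta\|^2=m\|\theta\|^2+md_2\omega^2$, we have $nI\preceq X^\top X\preceq2nI$. At $\theta=0$, the derivative of $\EE\ell$ in a split coordinate vanishes by symmetry. In a control coordinate it equals $-m\tau/6+(3d_2)^{-1}md_2\tau/2=0$. Therefore $\beta^*=0$, $H=X^\top X/4$ and $\|b\|^2\le n\tau^2/4$, and the assumptions hold as claimed.

Let $j$ be the number of pure control blocks. Since $m\le\frac12\log n$, we have $\EE j\ge d_13^{-m}\ge2n^{1/3}$ for large $n$. By the bounds of Chernoff and Hoeffding, with probability at least $1-n^{-1}$,
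\[
j\ge\tfrac12d_13^{-m}\ge n^{1/3},\qquad
\sum_{i\text{ in split blocks}}e_i\xi_i\ge-(md_2d/2)^{1/2}.
\]
We work on this event.

For part (a), set $\theta^0_l=6\tau d_2/j$ for pure control blocks and $\theta^0_l=0$ otherwise. Then $\|\theta^0\|\le6d$ and $\omega=2\tau$. The control blocks contribute a nonnegative amount to $L$, so at $\theta^0$,
\[
L\ge\sum_{i\text{ in split blocks}}\big\{2\tau e_i(y_i-\tfrac12)-\tfrac12\tau^2\big\}
\ge\tfrac12md_2\tau^2-\tau(2md_2d)^{1/2}\ge\tfrac14md_2\tau^2-2d .
\]
Now apply \eqref{eq:point}.

For part (b), the responses in split blocks are deterministic, with $2y_i-1=e_i$. In \eqref{eq:box}, take
\[
\theta_l\in\begin{cases}
[3d/\sqrt j,\ 4d/\sqrt j]&\text{for pure control blocks},\\
[-m^{-1/2},\ m^{-1/2}]&\text{for other control blocks},\\
[-\sqrt j/2,\ \sqrt j/2]&\text{for split blocks}.
\end{cases}
\]
On this box $\|\theta\|\le6d$ and $\omega\ge\sqrt j-1/3$. Every split observation has margin $e_i(\theta_l+e_i\omega)\ge\sqrt j/2-1/3\ge\log m$, and hence $L_i\ge\log2-1/m$. Each control block contributes a factor of at least $1$ to the integral. Each split block contributes at least
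\[
\sqrt{mj}\;2^me^{-1}\ge e^{-1}\Big(\frac n{2\log n}\Big)^{1/2}\Big(\frac43\Big)^{m/2}.
\]
The claim follows because $d_1\log n\le2d$ and $\frac12md_2\log(4/3)\ge n/8$. \qed

\appendix
\section{Proof of Theorem \ref{thm:upper}}
Let $V\subseteq\RR^n$ be the column space of $X$. We use two lemmas, proved in Appendix \ref{app:aux}, and Theorem \ref{thm:sep} of Appendix \ref{app:sep}. Part (a) of the first lemma is a weak form of the rank-one Brascamp--Lieb inequality \citep{brascamp,ball}. Part (b) lets the prior take the place of discarded observations.

\begin{lemma}\label{lem:integral}
Let $\omega_i\ge0$ be weights such that $G=\sum_i\omega_ix_ix_i^\top$ is invertible. Put $t_i=x_i^\top G^{-1}x_i$ and $p_i=\omega_it_i$, and omit indices with $p_i=0$. Let $f_i\ge0$ satisfy $\int_\RR f_i\le A\sqrt{t_i}$, where $A\ge1$.
\begin{enumerate}
\item[(a)] $\int\prod_if_i(x_i^\top u)^{p_i}\,du\le(A\sqrt e)^d|G|^{-1/2}$.
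\item[(b)] If $\tilde\pi$ is a product of univariate probability densities bounded by $B\ge1$, then for every $S\subseteq[n]$,
\[
\int\prod_{i\notin S}f_i(x_i^\top u)^{p_i}\,\tilde\pi(u)\,du\le(AB\sqrt{2e})^d\,|G|^{-1/2}\,\|G\|^{\sum_{i\in S}p_i/2}.
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:clip}
Suppose $\EE e^{\langle\xi,z\rangle}\le e^{K\|z\|^2}$ for all $z\in\RR^n$, $h\le K^3d/n$ and $d\ge\log n$. Let $\varphi$ clip each coordinate to $[-M,M]$, where $M\ge1$, and let $c_0>0$. There are $h_0$ and $C$, depending only on $K,M,c_0$, such that if $h\le h_0$, then with probability at least $1-e^{-d}$,
\[
\langle\xi,\varphi(v)\rangle\le c_0\|\varphi(v)\|^2+Cd\qquad\text{for all }v\in V.
\]
\end{lemma}

\subsection{Part (a)}
Write $u=\beta-\beta^*$ and $v=Xu$. Since $X^\top b=0$, we have $L(v)=\langle\xi,v\rangle-\sum_i\psi_i(v_i)$. Put $t_i=x_i^\top H^{-1}x_i\le K^3d/n$. The constant $c$ in the hypothesis $d\le cn/\log n$ is taken small enough for each step below.

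\medskip\noindent{\bf Lower bound.}
By Hoeffding's inequality and a union bound, the symmetric set $\{u\in[-n^{-1/2},n^{-1/2}]^d:\|Xu\|_\infty\le1\}$ occupies at least half of the cube. On this set $\sum_i\psi_i(v_i)\le Ku^\top Hu\le K^2d$ and $\pi(\beta^*+u)\ge e^{-2Kd}\pi(\beta^*)$. Jensen's inequality gives $\Delta\ge-Cd$.

\medskip\noindent{\bf The score.}
Let $g=H^{-1/2}X^\top\xi$ and $\zeta=XH^{-1/2}g$. Then
\[
\langle\xi,v\rangle=\sum_iw_i\zeta_iv_i,\qquad\sum_iw_i\zeta_i^2=\|g\|^2 .
\]
We have $\zeta_i=\langle\xi,XH^{-1}x_i\rangle$, where $\|XH^{-1}x_i\|_\infty\le K^3d/n$ and $\|XH^{-1}x_i\|^2\le K^5d/n$. By Chernoff's bound, the event $\Omega=\{\|\zeta\|_\infty\le1/(4K)\}$ fails with probability at most $2n\exp\{-n/(64K^8d)\}\le n^{-1}$.

To bound $\|g\|$ we use a truncated Gaussian linearization, as in \citet{spokoiny}. Let $\gamma\sim N(0,I_d)$ be independent of $y$, and put $z=XH^{-1/2}\gamma$ and $\lambda=1/(2K^2)$. Then $\|z\|\le K\|\gamma\|$, and $\|z\|_\infty\le1/2$ with probability at least $1/2$. On $\Omega$, a shift of $\gamma$ gives
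\[
E_\gamma\big[e^{\lambda\langle\xi,z\rangle}1\{\|z\|_\infty\le1\}\big]
=e^{\lambda^2\|g\|^2/2}P_\gamma(\|z+\lambda\zeta\|_\infty\le1)\ge\tfrac12e^{\lambda^2\|g\|^2/2}.
\]
By Assumption \ref{a:noise}, the left side has $\PP$-expectation at most $Ee^{\|\gamma\|^2/4}=2^{d/2}$. By Markov's inequality, with probability at least $1-e^{-d}-n^{-1}$ the event $\Omega$ occurs and $\|g\|^2\le Cd$.

\medskip\noindent{\bf Upper bound.}
On $\Omega$ we have $\zeta_it\le K\zeta_i^2+\rho(t)/(2K)$ for all $t$, as one checks separately for $|t|\le1$ and $|t|>1$. Hence
\[
L(v)\le Cd-\frac1{2K}\sum_iw_i\rho(v_i).
\]
Let $r=K\sqrt d\,\|u\|$, which bounds both $\|v\|_\infty$ and $K\|u\|_1$. Then
\[
\sum_iw_i\rho(v_i)\ge\frac{u^\top Hu}{1+r}\ge\frac n{K^3d}\,\frac{r^2}{1+r}\ge4K(r-1).
\]
Assumption \ref{a:prior} gives $\log\{\pi(\beta^*+u)/\pi(\beta^*)\}\le Kd+r$. Therefore
\[
e^{L(v)}\frac{\pi(\beta^*+u)}{\pi(\beta^*)}\le e^{Cd}\prod_if_i(v_i)^{w_it_i},\qquad f_i(t)=\exp\Big\{-\frac{\rho(t)}{4Kt_i}\Big\}.
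\]
Since $\int f_i\le C(\sqrt{t_i}+t_i)\le C\sqrt{t_i}$, Lemma \ref{lem:integral}(a) with $\omega_i=w_i$ gives $\Delta\le Cd$. \qed

\subsection{Part (b)}
The lower bound is \eqref{eq:point} with $\beta^0=\beta^*$. For the upper bound, first note that $\|\beta^*\|\le C$ by Assumptions \ref{a:design} and \ref{a:binary}. Thus $\pi(\beta^*)\ge e^{-Cd}$. Integrating $\pi_1$ over unit intervals shows that $\pi_1\le e^{2K}$.

If $d\le cn/\log n$, part (a) applies. If $h>h_0$, then $n\le Cd$ and $\ell(\beta^*)\ge-Cd$. In that case $\mathcal Z\le1$ gives $\Delta\le Cd\log n$, which implies \eqref{eq:main}. We may therefore assume that $d>cn/\log n$ and $h\le h_0$, where $h_0\le1/4$ is as small as needed.

\medskip\noindent{\bf Moderate coordinates.}
With $s_i=2y_i-1$,
\begin{equation}\label{eq:Li}
L_i(t)=\log(1+e^{-s_ix_i^\top\beta^*})-\log(1+e^{-s_i(x_i^\top\beta^*+t)}).
\end{equation}
The $w_i$ are bounded below, so $\psi_i\ge c_1\rho$ for a constant $c_1>0$. Choose $M\ge K$ with $c_1\rho(M)\ge2\log2$, and let $\varphi$ clip at $\pm M$. If $s_it<-M$, then $L_i(t)\le L_i(\varphi(t))$. If $s_it>M$, then $L_i(t)\le L_i(\varphi(t))+\log2$. So in all cases $L_i(t)\le L_i(\varphi(t))+c_1\rho(\varphi(t))/2$. With $c_2=c_1/(6+6M)$, this gives
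\[
L(v)\le\langle\xi+b,\varphi(v)\rangle-3c_2\|\varphi(v)\|^2 .
\]
For binary responses the inequality of Assumption \ref{a:noise} holds for all $z$, because $\xi_iz_i\le Kz_i^2$ when $|z_i|>1/K$. Apply Lemma \ref{lem:clip} with $c_0=c_2$, and use $\langle b,\varphi(v)\rangle\le c_2\|\varphi(v)\|^2+\|b\|^2/(4c_2)$. With probability at least $1-e^{-d}$,
\begin{equation}\label{eq:moderate}
L(v)\le C(d+\|b\|^2)-c_2\sum_i\min(v_i^2,1)\qquad(v\in V).
\end{equation}

\medskip\noindent{\bf Large coordinates.}
Let $|v|_{(k)}$ be the $k$th largest of $|v_1|,\dots,|v_n|$, and put
\[
F(v)=\sum_i\max(-s_iv_i,0),\qquad N=\big\lceil nq^{(1-\epsilon)/h}+d/\log n\big\rceil\le n .
\]
By Theorem \ref{thm:sep}, with probability at least $1-Ce^{-cN}\ge1-n^{-1}$, every $v\in V$ satisfies
\[
\sum_{k>N}\log(1+|v|_{(k)})\le\sum_{k=1}^n\big\{C\log^2(en/k)+F(v)/n\big\}\le Cn+F(v).
\]
From \eqref{eq:Li} we have $L(v)\le Cn-F(v)$. Hence
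\begin{equation}\label{eq:large}
L(v)\le Cn-\sum_{k>N}\log(1+|v|_{(k)})\qquad(v\in V).
\end{equation}

\medskip\noindent{\bf Integration.}
Average \eqref{eq:moderate} and \eqref{eq:large} with weights $1-2h$ and $2h$. Since $nh\le K^3d$ and $h_i\le h$, we obtain
\[
e^{L(v)}\le e^{C(d+\|b\|^2)}\sum_{|S|=N}\prod_{i\notin S}f_i(v_i)^{h_i},\qquad
f_i(t)=\frac{\exp\{-c_2\min(t^2,1)/(2h_i)\}}{(1+|t|)^2}.
\]
Indices with $h_i=0$ have $v_i=0$ and are omitted from the product. We have
\[
\int f_i\le(2\pi h_i/c_2)^{1/2}+2e^{-c_2/(2h_i)}\le C\sqrt{h_i}.
\]
Apply Lemma \ref{lem:integral}(b) with $\omega_i=1$ and $\tilde\pi(u)=\pi(\beta^*+u)$. Since $|H|\le|X^\top X|$ and $\pi(\beta^*)\ge e^{-Cd}$,
\[
\Delta\le C(d+\|b\|^2)+\log\binom nN+\tfrac12Nh\log(Kn).
\]
Finally,
\[
\log\binom nN\le N\log\frac{en}N\le nq^{(1-\epsilon)/h}\Big(1+\frac1h\Big)+\Big(\frac d{\log n}+1\Big)\log(en)\le C(nh+d)\le Cd,
\]
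and $Nh\log(Kn)\le C\{d+dq^{(1-\epsilon)/h}\log n\}$. This proves \eqref{eq:main}. \qed

\section{Approximate separation under small leverage}\label{app:sep}
\subsection{Main result on separation}
Recall that $s_i=2y_i-1$, and that $F(v)=\sum_i\max(-s_iv_i,0)$ measures how far $v$ is from separating the responses. The next theorem assumes nothing about $X$ beyond full column rank and small leverage.

\begin{theorem}\label{thm:sep}
Let $y\in\{0,1\}^n$ satisfy \eqref{eq:spread} with $q\in[1/2,1)$, and let $\epsilon\in(0,1)$. There are $h_0,c,C$, depending only on $q$ and $\epsilon$, with the following property. If $h\le h_0$ and $N$ is an integer with $nq^{(1-\epsilon)/h}\le N\le n$, then with probability at least $1-Ce^{-cN}$,
\[
|v|_{(k)}\le\exp\{C\log^2(en/k)\}\,\frac{F(v)}n\qquad\text{for all }v\in V\text{ and }N\le k\le n .
\]
\end{theorem}

In particular, a separating predictor, that is, one with $F(v)=0$, has fewer than $N$ nonzero coordinates. The pure blocks in the proof of Theorem \ref{thm:correct} give a separating predictor with about $nq^{1/h}$ nonzero coordinates, so the exponent is sharp.

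The proof first rules out nearly sparse vectors whose large coordinates agree in sign with $s$. We capture each such vector with not too small a probability by a random choice of rows. This counting idea is that of \citet{karger} for small cuts in graphs. We choose the rows by volume sampling, for which see \citet{derezinski}, and then use the $\epsilon$-net argument of \citet{haussler}.

\subsection{Some standard facts}
\noindent{\bf Counting.}
For real $0<\alpha\le p$, a set with at most $p$ elements has at most $(ep/\alpha)^\alpha$ subsets of size at most $\alpha$. Now take at most $p$ affine functions $g_i$ on a vector space of dimension at most $\alpha$. The sets $\{i:g_i(z)\ge0\}$ form a class of VC dimension at most $\alpha$ \citep{dudley}. By Sauer's lemma,
\begin{equation}\label{eq:sauer}
\text{there are at most }(ep/\alpha)^\alpha\text{ such sets.}
\end{equation}

\medskip\noindent{\bf Small eigenspaces.}
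Let the columns of $Q\in\RR^{n\times d}$ be an orthonormal basis of $V$. The $i$th row of $Q$ has squared norm $h_i$, so $d\le nh$. A subscript $J\subseteq[n]$ selects rows or coordinates. Let $U_\lambda(J)\subseteq V$ be the image under $Q$ of the span of the eigenvectors of $Q_J^\top Q_J$ with eigenvalue at most $\lambda$. Interlacing and the spectral theorem give
\begin{equation}\label{eq:split}
\dim U_\lambda(J\setminus T)\le\dim U_\lambda(J)+|T|,\qquad
\operatorname{dist}\{v,U_\lambda(J)\}^2\le\|v_J\|^2/\lambda\quad(v\in V).
\end{equation}

\medskip\noindent{\bf Volume sampling.}
In the notation of Lemma \ref{lem:integral}, the Cauchy--Binet formula shows that
\begin{equation}\label{eq:volume}
P(J)=|G|^{-1}\det(X_J)^2\prod_{i\in J}\omega_i,\qquad|J|=d,
\end{equation}
is a probability distribution. It also shows that $P(i\in J)=1-|G-\omega_ix_ix_i^\top|/|G|=p_i$. With unit weights, $P(J)=\det(Q_J)^2$ and $p_i=h_i$. In that case, for every $\lambda>0$,
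\begin{equation}\label{eq:small}
E\dim U_\lambda(J)\le3\sqrt{\lambda dn}.
\end{equation}
To see this, note that $2^{\dim U_\lambda(J)}\le\det(Q_JQ_J^\top+\lambda I)/\det(Q_J)^2$. The principal minors of order $d-j$ of the projection $QQ^\top$ sum to $\binom dj$. Expanding in principal minors therefore gives
\[
E\,2^{\dim U_\lambda(J)}\le\sum_{|J|=d}\det(Q_JQ_J^\top+\lambda I)
=\sum_{j=0}^d\lambda^j\binom dj\binom{n-d+j}j\le\sum_{j\ge0}\frac{(\lambda dn)^j}{j!^2}\le e^{2\sqrt{\lambda dn}} .
\]
Jensen's inequality yields \eqref{eq:small}.

\subsection{Proof of Theorem \ref{thm:sep}}
Let $\eta\in(0,1/10]$ be a constant to be chosen later, and assume $h\le1/9$. Fix an integer $k\in[N,n]$ and put
\[
\delta=\eta k/n,\qquad\alpha=3k\sqrt h\le n .
\]
The hypothesis on $N$ gives
\begin{equation}\label{eq:nk}
\log(n/k)\le(1-\epsilon)\log(1/q)/h\le1/h .
\end{equation}
We first treat a fixed subspace of small dimension.

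\begin{lemma}\label{lem:fixed}
Let $U\subseteq\RR^n$ be a fixed subspace with $\dim U\le\alpha$. Let $\mathcal B(U)$ be the event that some $z\in U$ satisfies
\[
\#\{i:s_iz_i\ge1\}\ge(1-2\eta)k,\qquad\#\{i:|z_i|>\delta/2\}\le(1+2\eta)k .
\]
Then
\[
\PP\{\mathcal B(U)\}\le2e^{2\eta k}\Big(\frac{32e}{\eta h}\Big)^\alpha\Big(\frac e\eta\Big)^{3\eta k}q^{(1-3\eta)k}.
\]
\end{lemma}

\begin{proof}
For $R\subseteq[n]$, let $U_R=\{z\in U:|z_i|\le\delta/2\text{ for all }i\in R\}$. We build a set $\Gamma_R\subseteq[n]$ without reference to $y$. Start from the empty set. While some $z\in U_R$ has more than $\eta k$ indices outside $\Gamma_R$ with $|z_i|\ge1$, add those indices. This uses vectors $z^1,\dots,z^j$ with $j\le n/(\eta k)=1/\delta$. At the end,
\begin{equation}\label{eq:container}
\#\{i\notin\Gamma_R:|z_i|\ge1\}\le\eta k\qquad(z\in U_R).
\end{equation}

We show that $\Gamma_R$ is usually small when $R$ is random. Every signed sum $\sum_l\pm z^l$ is at most $1/2$ in absolute value on $R$. Take independent uniform signs and let $i\in\Gamma_R$. The $i$th coordinate of the sum has absolute value at least $1$ with probability at least $1/2$. This follows by conditioning on all signs except that of one $z^l$ with $|z^l_i|\ge1$. By symmetry, the coordinate is at least $1$ with probability at least $1/4$. So some set of the form $\{i:z_i\ge1\}$, $z\in U$, is disjoint from $R$ and has at least $|\Gamma_R|/4$ elements. By \eqref{eq:sauer} and \eqref{eq:nk}, there are at most $(en/\alpha)^\alpha\le e^{9k/\sqrt h}$ sets of this form.

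Let $R$ omit each index with probability $e^{-\eta}$, independently over indices and independently of $y$. Put $D=12k/(\eta\sqrt h)$. A union bound gives
\begin{equation}\label{eq:Gamma}
P_R(|\Gamma_R|>4D)\le e^{9k/\sqrt h-\eta D}\le\tfrac12e^{-2\eta k}.
\end{equation}

Associate with $z\in U$ the pattern $(1\{z_i\ge1\}-1\{z_i\le-1\})_{i\in\Gamma_R}$. Let $\mathcal E_R$ be the event that $|\Gamma_R|\le4D$ and that some pattern has at most $(1+2\eta)k$ nonzero entries, at least $(1-3\eta)k$ of which agree with $s$. When $|\Gamma_R|\le4D$, there are at most $(8eD/\alpha)^\alpha=\{32e/(\eta h)\}^\alpha$ patterns, by \eqref{eq:sauer}. For each relevant pattern, the set of at most $3\eta k$ disagreeing nonzero entries can be chosen in at most $(e/\eta)^{3\eta k}$ ways. Hence \eqref{eq:spread} gives, for every $R$,
\[
\PP(\mathcal E_R)\le\{32e/(\eta h)\}^\alpha(e/\eta)^{3\eta k}q^{(1-3\eta)k}.
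\]

Finally, fix $y\in\mathcal B(U)$ and a witness $z$. Then $P_R(z\in U_R)\ge e^{-2\eta k}$. If $z\in U_R$ and $|\Gamma_R|\le4D$, then $\mathcal E_R$ occurs, by \eqref{eq:container}. Together with \eqref{eq:Gamma}, this gives $1_{\mathcal B(U)}\le2e^{2\eta k}P_R(\mathcal E_R)$. Take expectations over $y$.
\end{proof}

\noindent{\bf Nearly sparse vectors in $V$.}
Call $v\in V$ \emph{$k$-exceptional} if
\[
\#\{i:s_iv_i\ge2\}\ge(1-\eta)k,\qquad\#\{i:|v_i|>\delta^4\}\le(1+\eta)k .
\]
Fix $y$ for which such a $v$ exists, and let $S=\{i:|v_i|>\delta^4\}$. Put $t=(1+3\eta)kh$ and $\lambda=(\delta/6)^2$. Draw $J$ from \eqref{eq:volume} with unit weights, independently of $y$. Then
\[
E|J\cap S|\le(1+\eta)kh,\qquad E\dim U_\lambda(J)\le\eta k\sqrt h/2,
\]
where the second bound uses \eqref{eq:small} and $d\le nh$. By Markov's inequality, $P(|J\cap S|\le t)\ge\eta$ and $P\{\dim U_\lambda(J)>k\sqrt h\}\le\eta/2$. So with probability at least $\eta/2$, the set $T=J\cap S$ has $|T|\le t$ and, by \eqref{eq:split}, the subspace $U=U_\lambda(J\setminus T)$ has dimension at most $k\sqrt h+t\le\alpha$.

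Let $z$ be the projection of $v$ onto $U$. By \eqref{eq:split}, $\|v-z\|^2\le n\delta^8/\lambda=36n\delta^6$. The number of indices with $|v_i-z_i|>\delta/4$ is thus at most $576n\delta^4\le\eta k$. Since $\delta^4\le\delta/4$, the vector $z$ is a witness for $\mathcal B(U)$. We have shown that
\[
\frac\eta2\,1\{\text{a $k$-exceptional vector exists}\}
\le E_J\sum_{T}1_{\mathcal B(U_\lambda(J\setminus T))},
\]
where the sum is over the sets $T\subseteq[n]$ with $|T|\le t$ and $\dim U_\lambda(J\setminus T)\le\alpha$. Neither the range of this sum nor the subspaces depend on $y$. By \eqref{eq:nk}, the logarithm of the number of terms is at most
\[
t\log(en/t)\le(1+3\eta)(1-\epsilon)k\log(1/q)+2kh\log(e/h).
\]
Take expectations and apply Lemma \ref{lem:fixed}. A $k$-exceptional vector exists with probability at most $(4/\eta)e^{-\kappa k}$, where
\[
\kappa=(\epsilon-6\eta)\log\frac1q-2\eta-3\eta\log\frac e\eta-3\sqrt h\log\frac{32e}{\eta h}-2h\log\frac eh .
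\]
Choose first $\eta$ and then $h_0$ so small that $\kappa\ge\frac12\epsilon\log(1/q)$ for $h\le h_0$. Summing over $k$ shows that, with probability at least $1-Ce^{-cN}$, there is no $k$-exceptional vector for any $k\in[N,n]$.

\medskip\noindent{\bf Arbitrary vectors in $V$.}
Work on this event, and take $v\in V$ and $k\in[N,n]$. Put $k^+=\lfloor(1+\eta)k\rfloor+1$, and set $|v|_{(j)}=0$ for $j>n$. Suppose $|v|_{(k)}>2\delta^{-4}|v|_{(k^+)}$. Then $2v/|v|_{(k)}$ has at most $(1+\eta)k$ coordinates exceeding $\delta^4$ in absolute value, and at least $k$ coordinates of absolute value at least $2$. It is not $k$-exceptional, so more than $\eta k$ of the latter disagree with $s$. Thus $F(v)\ge\eta k|v|_{(k)}=\delta n|v|_{(k)}$. Whether or not the supposition holds, we conclude that
\[
|v|_{(k)}\le2\Big(\frac n{\eta k}\Big)^4\max\Big\{|v|_{(k^+)},\frac{F(v)}n\Big\}.
\]
Iterate this inequality. The index passes $n$ after at most $1+\log(n/k)/\log(1+\eta)$ steps, and each factor lies between $1$ and the first factor. The theorem follows. \qed

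\section{Some auxiliary results}\label{app:aux}
\subsection{Proof of Lemma \ref{lem:integral}}
We prove (b) first. Draw $J$ from \eqref{eq:volume}. Since $P(i\in J)=p_i$, H\"older's inequality with exponents $1/P(J)$ gives
\[
\log\int\prod_{i\notin S}f_i(x_i^\top u)^{p_i}\tilde\pi(u)\,du\le E\log\mathcal I_J,\qquad
\mathcal I_J=\int\prod_{i\in J\setminus S}f_i(x_i^\top u)\,\tilde\pi(u)\,du .
\]
Write $Y=X_{J\setminus S}$. By the Cauchy--Binet formula, some maximal minor of $Y$ has square at least $2^{-d}\det(YY^\top)$. Let $u\sim\tilde\pi$, and condition on the coordinates of $u$ outside the columns of that minor. This shows that the density of $Yu$ is at most $(B\sqrt2)^d\det(YY^\top)^{-1/2}$. The inequalities of Fischer and Hadamard give
\[
\det(X_J)^2\le\det(YY^\top)\prod_{i\in J\cap S}\|x_i\|^2\le\det(YY^\top)\prod_{i\in J\cap S}\|G\|t_i .
\]
Here an empty determinant equals $1$. It follows that
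\[
\mathcal I_J^2\le(2A^2B^2)^d\,\|G\|^{|J\cap S|}\,\frac{\prod_{i\in J}t_i}{\det(X_J)^2}
=(2A^2B^2)^d\,\frac{\|G\|^{|J\cap S|}}{|G|}\,\frac{\prod_{i\in J}p_i}{P(J)} .
\]
Now $E|J\cap S|=\sum_{i\in S}p_i$. By Jensen's inequality and $\sum_ip_i=d$,
\[
E\log\frac{\prod_{i\in J}p_i}{P(J)}\le\log\sum_{|J|=d}\prod_{i\in J}p_i\le\log\frac{d^d}{d!}\le d .
\]
This proves (b). For (a), repeat the argument with Lebesgue measure and $S=\emptyset$. A change of variables then gives $\mathcal I_J^2\le A^{2d}\prod_{i\in J}t_i/\det(X_J)^2$ directly. \qed

\subsection{Proof of Lemma \ref{lem:clip}}
Let $r=\lceil h^{-1/2}\rceil$ and $\lambda=1/(2r)$. Assign the indices in $[n]$ independently and uniformly to sets $J_1,\dots,J_r$. Then
\[
E\sum_{l=1}^r\|rQ_{J_l}^\top Q_{J_l}-I\|_{\mathrm F}^2=r(r-1)\sum_ih_i^2\le2d .
\]
Each eigenvalue of $Q_{J_l}^\top Q_{J_l}$ that is at most $\lambda$ contributes at least $1/4$ to the sum. We can therefore fix a partition with $\sum_l\dim U_\lambda(J_l)\le8d$.

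For $d\le k\le2M^2n$, we bound the covering numbers of
\[
\mathcal T_k=\{\varphi(v):v\in V,\ \|\varphi(v)\|^2\le k\}.
\]
Put $\alpha=9k\sqrt h$, which is at most $n$ if $h_0$ is small. Take $v\in V$ with $\|\varphi(v)\|^2\le k$, and let $S=\{i:|v_i|>M\}$. Then $|S|+\|v_{S^c}\|^2\le k$, so for some $l$,
\[
\dim U_\lambda(J_l)+|S\cap J_l|+\|v_{J_l\setminus S}\|^2\le9k/r\le\alpha .
\]
By \eqref{eq:split}, $v$ lies within $\sqrt{18k}\le5\sqrt k$ of $U_\lambda(J_l\setminus S)$. This subspace has dimension at most $\alpha$. It is determined by $l$ and $S\cap J_l$, so at most $r(en/\alpha)^\alpha$ subspaces occur.

Let $0<t\le1$. The ball of radius $5\sqrt k$ in $V$ has a $t\sqrt k$-net with at most $(11/t)^d$ points. Fix a net point $v^0$ and one of the subspaces $U$. For $z\in U$, compare each coordinate of $v^0+z$ with a grid of mesh $t\sqrt{k/n}$ in $[-M,M]$. The grid has at most $4M\sqrt{n/k}/t$ points, and the comparisons determine $\varphi(v^0+z)$ up to distance $t\sqrt k$. By \eqref{eq:sauer} and $n/k\le K^3/h$, they have at most $\{C/(h^2t)\}^\alpha$ outcomes. Since $\varphi$ is $1$-Lipschitz and $\log r\le Cd$, the covering number of $\mathcal T_k$ satisfies
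\[
\log\mathcal N(\mathcal T_k,2t\sqrt k)\le C\{d+k\sqrt h\log(1/h)\}\log(e/t).
\]

We use Dudley's inequality in its tail form \citep[Theorem 8.1.6]{vershynin}. For a process with sub-Gaussian increments on a set $\mathcal T$, it bounds the oscillation by a constant times
\[
\int_0^\infty\sqrt{\log\mathcal N(\mathcal T,t)}\,dt+\sqrt x\,\operatorname{diam}(\mathcal T)
\]
with probability at least $1-2e^{-x}$. Apply it to $\mathcal T_k$, which contains $0$, with $k=2^jd$ and $x=d+j+2$. With probability at least $1-e^{-d}$, for all $j\ge0$ with $k\le2M^2n$,
\[
\sup_{z\in\mathcal T_k}\langle\xi,z\rangle\le Cd\,2^{j/2}\sqrt{1+j}+Ck\{\sqrt h\log(1/h)\}^{1/2}\le\tfrac12c_0k+Cd,
\]
provided $h_0$ is small enough. Given $v\in V$, take the smallest $k=2^jd$ with $k\ge\|\varphi(v)\|^2$. Then $k\le\max\{d,2\|\varphi(v)\|^2\}\le2M^2n$, and the lemma follows. \qed

\end{document}
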